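# Reexploration in Cone Covering Algorithms for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone covering algorithm minimizes a concave function over a polytope by subdividing cones spanned by extreme points. We ask how many successive subdivisions a single ray must undergo when the subdivision points are chosen as well as possible. For Tuy's algorithm and for Meyer's monotone algorithm, started from the usual initial cone, we construct $n$-dimensional polytopes with $O(n)$ extreme points on which this number is exponential in $n$ for every permitted choice. We then give a covering algorithm, with a sharper elimination test and no monotonicity requirement, for which it is at most $e^{O(\sqrt n)}\log N$ on every polytope with $N$ extreme points. The bound for Tuy's algorithm rests on a result of independent interest: with a positive optimality tolerance, the primal simplex method can need exponentially many pivots under every pivot rule.

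**Key words:** Concave minimization, Cone covering algorithm, Simplex method, Optimality tolerance

## 1. Introduction

Let $f$ be a concave function on $\mathbb R^n$ and $P$ an $n$-dimensional polytope with $N$ extreme points. The problem

$$(CP)\qquad \min\{f(x)\mid x\in P\}$$

reduces to finitely many instances of the following one, in which $\gamma$ is the best value known:

**core($\gamma,P$)**: find $x'\in P$ with $f(x')<\gamma$, or establish that there is none.

Tuy [17] approached it by covering $P$ with cones spanned by extreme points. His algorithm may cycle (Zwart [18]), yet it always finds an optimal solution (Meyer [15]). In [16], Meyer gave a finite variant in which a son never has a larger value than its father. We call it the *monotone algorithm*. He argued that this monotonicity limits the reexploration caused by overlapping cones. He also observed that the subdivision point need not be optimal for any linear program, and he suggested applying the elimination test to a tighter cone. For the related cone partitioning algorithms, see [8, 12].

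The correctness proof in [16] follows one point through a sequence of cones, each a son of the preceding one. It bounds the length of this sequence only by the number $\binom{N-1}{n}$ of possible cones. We call the greatest such length the *depth*. In this paper we ask how small the depth can be made by a good choice of subdivision points. The question seems not to have been considered, and the answer depends on the algorithm.

* For the monotone algorithm, there are instances on which the depth is $(N/n)^{\Omega(n)}$ whatever choices are made (Theorem 1). Up to a constant factor in the exponent, monotonicity does not improve the counting bound.
* With Tuy's elimination test, there are instances with $N<2n$ on which the depth is $2^{\Omega(n)}$, even if any extreme point beyond the concavity cut may be chosen (Theorem 3).
* If this freedom is combined with a tighter test of the kind suggested in [16], depth $e^{O(\sqrt n)}\log N$ is always attainable. For rational data, polynomial time per cone suffices if $\log N$ is replaced by a polynomial in the encoding length (Theorem 4).

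The second result comes from a lower bound for the simplex method with an optimality tolerance (Theorem 2). Exponential lower bounds for the simplex method are known for particular rules and families of rules (see Amenta and Ziegler [1], Black [4]). Those valid for all rules have required a nonlinear objective (Disser and Mosis [5], Bach et al. [3]). Indeed, with a linear objective and zero tolerance there is always a monotone path of subexponential length (Kalai [9]). Theorem 2 keeps the objective linear and holds for all rules and any positive tolerance.

Section 2 recalls the basic operations. Sections 3 and 4 contain the lower bounds. The new algorithm is given in Section 5 and analyzed in Section 6. Section 7 discusses the results.

## 2. Basic operations

### 2.1. SUBDIVISION

We assume that $n\ge2$ and that the origin $O$ is a nondegenerate extreme point of $P$ with $f(O)\ge\gamma$. An algorithm stops when it meets an extreme point of value less than $\gamma$. Every other extreme point $v\ne O$ has a $\gamma$-extension $\theta_vv$, with $\theta_v\ge1$. This is the last point of the ray through $v$ at which $f\ge\gamma$, the level set being truncated if it is unbounded.

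A *cone* $K$ is spanned by $n$ linearly independent such points $x^1,\dots,x^n$, its generators. The generators of the initial cone $K^0$ are the neighbors of $O$. Let $h_K$ be the linear function with $h_K(x^j)=1/\theta_{x^j}$ for all $j$. By concavity,

$$f(x)\ge\gamma\quad\text{if }x\in K\text{ and }h_K(x)\le1. \tag{1}$$

An extreme point $w=\sum_j\lambda_jx^j$ is *admissible* for $K$ if $h_K(w)>1$. A generator is never admissible. Subdividing $K$ by $w$ produces one *son* for each $j$ with $\lambda_j>0$, in which $w$ replaces $x^j$. The sons cover $K$ [15, 16].

Suppose that $K'$ arises from $K$ by replacing $x^j$ by $w$, and that $K$ and $K'$ have a common interior point. Comparing the two expansions of this point gives $\lambda_j>0$, so $K'$ is a son of $K$.

### 2.2. ELIMINATION TESTS AND DEPTH

*Tuy's test* eliminates $K$ when no point is admissible for it. Otherwise Tuy's algorithm subdivides $K$ by a maximizer of $h_K$ on $P$.

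The monotone algorithm eliminates $K$ when $\rho(K)=\max\{h_K(x)\mid x\in K\cap P\}$ is at most 1. Otherwise an optimal dual solution gives a linear function $\varphi$ with

$$\varphi(x^j)\ge1/\theta_{x^j}\quad(j=1,\dots,n),\qquad \varphi\le\rho(K)\ \text{ on }P. \tag{2}$$

The cone is then subdivided by any admissible point of the face $F=\{x\in P\mid\varphi(x)=\rho(K)\}$.

Unless a run stops with a better point, each cone that it generates is eliminated or subdivided. Once is enough for a cone generated several times. A *branch* of length $L$ is a sequence $K^0,K^1,\dots,K^L$ in which each cone is a son of the preceding one in the run. The *depth* of the run is the greatest length of a branch whose cones have a common interior point.

### 2.3. INSTANCES BUILT FROM COLUMNS

Write $\mathbf 1$ for a vector of ones. Consider finitely many *columns* $a\in\mathbb R^n_+$, consisting of the unit vectors and of vectors with at least two positive entries. Each column has a *tolerance* $\delta_a\ge0$ and a *profit* $p_a$, which is zero for the unit vectors. We require $\kappa_a=\mathbf 1\cdot a-p_a>0$.

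A column $a$ is *exposed* for a vector $(q_{a'})$ if some $y$ satisfies $y\cdot a'\ge q_{a'}$ for all columns $a'$, and the columns giving equality include $a$ and are linearly independent.

**PROPOSITION 1.** *Suppose that each non-unit column is exposed for $p$ and for $p-\delta$. Then there is an instance with $f$ piecewise linear, $f\ge\gamma$ on $P$ and $K^0=\mathbb R^n_+$, whose extreme points are $O$ and the points $v_a=a/(\kappa_a+\delta_a)$, with $\gamma$-extensions $a/\kappa_a$. If $y_K$ is defined by $y_K\cdot a=p_a$ for the generators of $K$, then $v_a$ is admissible for $K$ if and only if*

$$p_a-y_K\cdot a>\delta_a. \tag{3}$$

*Proof.* A unit vector $e_i$ is always exposed: take $y_i=q_{e_i}$ and the other entries large. Let $P$ be the convex hull of $O$ and the $v_a$. If $y$ exposes $a$ for $p-\delta$, then $(\mathbf 1-y)\cdot x\le1$ defines a face of $P$ which is a simplex with vertex $v_a$. Hence $v_a$ is an extreme point. Since $P\subset\mathbb R^n_+$ has an extreme point on each positive axis, $K^0=\mathbb R^n_+$.

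Let $y^a$ expose $a$ for $p$. Put $\gamma=-1$ and

$$f(x)=-\max\Big\{\eta\|x\|_\infty,\ \max_a\,(\mathbf 1-y^a)\cdot x\Big\}.$$

For small $\eta>0$, this positively homogeneous function equals $-1$ at every $a/\kappa_a$. These points are therefore the $\gamma$-extensions, and $f\ge\gamma$ on $P$. Finally $h_K(x)=(\mathbf 1-y_K)\cdot x$, which gives (3). ∎

From now on we identify $a$ with $v_a$.

## 3. Depth of the monotone algorithm

We use a polytope with a large shadow, obtained by the deformed products of [1]. By [3, Theorem 3.6], for every $k\ge1$ and every positive multiple $q$ of 4 there is a polytope in $\mathbb R^{2k}$ with $kq$ facets whose projection on the first two coordinates is the convex hull of $q^k$ points of the parabola $x_2=x_1^2-x_1$. Two nearly parallel generators will force the monotone algorithm to follow this shadow.

**THEOREM 1.** *For such $k$ and $q$ there is an instance with $n=2k+3$ and $N=kq+7$ on which every run of the monotone algorithm has depth at least $q^k$, whichever dual solutions and admissible points of $F$ it chooses. For $q=4$, this gives $N=2n+1$ and depth at least $2^{n-3}$.*

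*Proof.* **A parametric program.** Put $r=2k-1$ and write the above polytope as

$$D=\{(z,t)\in\mathbb R^r\times\mathbb R\mid z\cdot a+t\ell_a\ge c_a,\ a\in\mathcal A\},\qquad|\mathcal A|=kq,$$

with projection $(t,b\cdot z)$. Perturb the data slightly, so that $D$ is simple and any $r$ vectors among $b$ and the $a$ are independent. The lower boundary of the shadow still has a vertex near each former vertex. It therefore has $L=q^k-1$ consecutive edges, lying over intervals $[t_i,t_{i-1}]$ with $t_0>\dots>t_L$.

The $i$th of these is the image of an edge of $D$. The inequalities tight on that edge form a basis $B_i$ of $\mathbb R^r$, and by duality $b$ is a strictly positive combination of $B_i$. Let $z_i(t)$ solve the corresponding equations. Then $(z_i(t),t)\in D$ exactly when $t\in[t_i,t_{i-1}]$. For $i<L$, exactly one further inequality $w_i$ is tight at $t=t_i$, and $B_{i+1}$ arises from $B_i$ by exchanging one element for $w_i$.

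An increasing affine change of $t$ gives $t_0>1>t_1>\dots>t_{L-1}>1/2$. Take as new variables $z$ a small multiple of the slacks of the inequalities in $B_1$. This changes the minimized function only by an affine function of $t$, so the preceding properties persist. Now $B_1$ consists of the unit vectors, with $c_a=\ell_a=0$, and

$$b>0,\qquad \ell_a>c_a\ \ (a\notin B_1),\qquad \mathbf 1\cdot z_i(t_i)<1-t_i\ \ (1\le i<L). \tag{4}$$

**The instance.** Add four coordinates, with unit vectors $e_0,e_*,e',e''$. All tolerances are zero. Besides the unit vectors, the columns are

$$g=\mathbf 1\ \text{ with profit }1,\qquad g'=\mathbf 1-\varepsilon e_0\ \text{ with profit }1-\varepsilon/2,$$

and, for each $a\in\mathcal A\setminus B_1$,

$$\tilde a=(a+M\mathbf 1,\ \ell_a+M,\ M,\ p_{\tilde a}\tau_a,\ p_{\tilde a}/\tau_a)\ \text{ with profit }p_{\tilde a}=c_a+M.$$

The numbers $\tau_a\ge2n$ are distinct, and $M$ is so large that $\tilde a>0$ and $p_{\tilde a}\ge M/2$. Thus $\kappa_{\tilde a}\ge M(n-1)$. For $a\in B_1$, let $\tilde a$ be the corresponding unit vector. The small number $\varepsilon>0$ is fixed below.

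For $y=(z,t,y_*,y',y'')$, let $s_y(a)=y\cdot a-p_a$ be the *slack* of a column, and put $\Delta=s_y(g)$. Then

$$s_y(g')=\Delta-\varepsilon(t-\tfrac12),\qquad s_y(\tilde a)=z\cdot a+t\ell_a-c_a+M\Delta+O(|y'|+|y''|), \tag{5}$$

where the last two terms are absent if $a\in B_1$. For $1\le i<L$, define $y^i$ by

$$z=z_i(t_i),\qquad t=t_i,\qquad y'=y''=0,\qquad \Delta=\varepsilon(t_i-\tfrac12).$$

By (4) its entry $y_*$ is positive, and by (5) all its slacks are nonnegative. They vanish only for $g'$ and for some unit vectors other than $e_0$ and $e_*$. So $y^1$ exposes $g'$.

The ratio $p_a/(\mathbf 1\cdot a)$ equals $1/n$ for $g$ and is smaller for all other columns, so $\mathbf 1/n$ exposes $g$. A non-unit column $\tilde a$ is exposed by $e'/(2\tau_a)+\tau_ae''/2$. Proposition 1 therefore applies, and all $\theta_v$ equal 1.

**The branch.** Let $K'$ arise from $K^0$ by replacing $e_0$ by $g$. Let $K_i$ be generated by $g,g',e',e''$ and the $\tilde a$ with $a\in B_i$. We show that every run contains the branch

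$$K^0,\ K',\ K_1,\ \dots,\ K_L,$$

whose length is $q^k$. Regard $\mathbb R^r$ as a coordinate subspace. Each $\tilde a-a$ lies in the span of $g,g',e',e''$. Hence, for fixed $\varepsilon$ and large $\Gamma$, the point

$$\tilde x=b+\Gamma(g+g'+e'+e'')$$

is interior to every $K_i$. It is also interior to $K^0$ and $K'$. Rescale $\tilde x$ to be the last point of $P$ on its ray.

If one of these cones $K$ has an admissible point $w$, it is not eliminated. Indeed, we can write $\tilde x=\alpha w+\sum_j\nu_jx^j$ with positive coefficients, and then

$$h_K(\tilde x)>\alpha+\sum_j\nu_j\ge1. \tag{6}$$

At $K^0$, the above comparison of ratios shows that $g$ is admissible and is the only maximizer of $h_{K^0}$ on $P$. Since $g$ is interior to $K^0$, (2) forces $\varphi=h_{K^0}$. So $F=\{g\}$, and $K'$ is generated.

At $K'$ we have $y_{K'}=e_0$. By (3) and (4), only $g'$ is admissible, and $K_1$ is generated.

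Now let $1\le i<L$. The vector $y_{K_i}$ has $\Delta=y'=y''=0$, $t=1/2$ and $z=z_i(1/2)$. Since $1/2<t_i$, it gives $\tilde w_i$ a negative slack, so $\tilde w_i$ is admissible. It remains to see that $F$ contains no other admissible point.

Put $\beta=\varepsilon(t_i-1/2)/(n-1)$. Every generator $a$ of $K_i$ has $s_{y^i}(a)\le\beta\kappa_a$. Hence

$$(1-\beta)h_{K_i}(x)\le(\mathbf 1-y^i)\cdot x\le1\quad\text{on }K_i\cap P,$$

and $1-1/\rho(K_i)\le\beta$. Let $\varphi$ satisfy (2), and put $y=\mathbf 1-\varphi/\rho(K_i)$. Then all slacks of $y$ are nonnegative, those of the generators are at most $\beta\kappa_a$, and the extreme points of $F$ are the columns of slack zero.

The slacks of $g$ and $g'$ give

$$\varepsilon(t-\tfrac12)\le\Delta\le\varepsilon(t_i-\tfrac12).$$

Together with the slack of $e_0$, this yields $0\le t\le t_i$. Moreover $\Delta$, $y'$ and $y''$ are $O(\varepsilon)$. By (5), $z=z_i(t)+O(\varepsilon)$, and $(z,t)$ violates the inequalities of $D$ by at most $O(\varepsilon)$.

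As $\varepsilon\to0$, every accumulation point of $(z,t)$ is therefore a point $(z_i(t),t)$ of $D$ with $t\le t_i$. The only such point has $t=t_i$. So $y$ converges, uniformly in the choice of $\varphi$, to

$$\big(z_i(t_i),\ t_i,\ 1-t_i-\mathbf 1\cdot z_i(t_i),\ 0,\ 0\big).$$

In this limit all columns other than $\tilde w_i$ and the generators have positive slack. The same holds for small $\varepsilon$, simultaneously for all $i<L$. The algorithm must then subdivide $K_i$ by $\tilde w_i$, which generates $K_{i+1}$. ∎

## 4. Depth under Tuy's test

### 4.1. THE SIMPLEX METHOD WITH A TOLERANCE

Condition (3) is the entering test of a simplex code with an optimality tolerance. For a maximization problem in standard form, the *simplex method with tolerance* $\delta$ calls a variable *eligible* if its reduced profit exceeds $\delta$. It pivots on an eligible variable as long as there is one.

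**THEOREM 2.** *For every $m\ge1$ and every rational $\delta>0$, there are a nondegenerate linear program with $2m$ equations and $4m$ nonnegative variables, and a feasible basis, from which the simplex method with tolerance $\delta$ makes at least $2^{m+1}-2$ pivots under every pivot rule. The feasible set is a combinatorial cube, and the encoding length is polynomial in $m$ and in that of $\delta$.*

*Proof.* We give each variable its own positive tolerance. Rescaling the variables then makes all tolerances equal to $\delta$.

Let $(s_0,\dots,s_3)=(-1,1,-1,2)$ and $(c_0,\dots,c_3)=(-1,1,3,6)$. The variables $x_{k0},\dots,x_{k3}$ form *level* $k$, for $k=1,\dots,m$. With the abbreviations $Z_0=0$ and $Z_k=\sum_jc_jx_{kj}$, the program is

$$\max\ Z_m\quad\text{s.t.}\quad\begin{cases}\sum_js_jx_{kj}=Z_{k-1},&k=1,\dots,m\\[2pt] \sum_jx_{kj}=5^{k-1}\big(1+\sum_{i>k}\varepsilon^iZ_i\big),&k=1,\dots,m\\[2pt] x\ge0.\end{cases}$$

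The tolerances are

$$\delta_{k0}=\delta_{k1}=1,\qquad\delta_{k2}=4\big(1+\varepsilon^k(5^{k-1}-\tfrac32)\big),\qquad\delta_{k3}=6\big(1-\tfrac12\varepsilon^k\big).$$

**Feasible bases.** First let $\varepsilon=0$. Since $s_j\le c_j\le s_j+4$, induction gives $0\le Z_k\le5^k-1$ on the feasible set. The weighted mean of the $s_j$ at each level thus lies in $[0,1)$. So each level has a positive variable of even index and one of odd index. Conversely, each choice of one such pair per level determines a positive solution.

These choices are therefore the feasible bases, and the feasible set is a combinatorial cube. It is bounded and nondegenerate, so this remains true for small $\varepsilon>0$. An entering variable replaces the one of the same level and parity.

We call the basic pair of a level its *state*. For each state, define $\xi,\eta$ by requiring $r_j=c_j-s_j\xi-\eta$ to vanish on the pair:

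| state | $\xi$ | $\eta$ | $r_0$ | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|---|---|
| 01 | 1 | 0 | 0 | 0 | 4 | 4 |
| 12 | −1 | 2 | −4 | 0 | 0 | 6 |
| 23 | 1 | 4 | −4 | −4 | 0 | 0 |
| 03 | 7/3 | 4/3 | 0 | −8/3 | 4 | 0 |

Fix a feasible basis. Let $\xi_k,\eta_k$ belong to the state of level $k$, and let $z_k$ be the value of $Z_k$ when $\varepsilon=0$. Then $z_k=\xi_kz_{k-1}+5^{k-1}\eta_k$. The increment $z_k-z_{k-1}$ is $0$ in state 01 and $4\cdot5^{k-1}$ in state 23. In the other two states it lies in $[1,\,4\cdot5^{k-1}-1]$. Consequently:

* $z_k=0$ if levels $1,\dots,k$ are all in state 01, and $z_k\ge1$ otherwise;
* $z_k=5^k-1$ if they are all in state 23, and $z_k\le5^k-2$ otherwise.

**Reduced profits.** Let $X_k,Y_k$ be the multipliers of the two equations of level $k$. Put $X_{m+1}=1$ and

$$u_k=\sum_{i\le k}5^{i-1}Y_i,\qquad\sigma_k=X_{k+1}+\varepsilon^ku_{k-1}.$$

The reduced profit of $x_{kj}$ is $\sigma_kc_j-s_jX_k-Y_k$. Hence $(X_k,Y_k)=\sigma_k(\xi_k,\eta_k)$, and this reduced profit equals $\sigma_kr_j$.

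We claim that $u_k=X_{k+1}(z_k+O(\varepsilon))$. This is clear for $k=0$. If it holds for $k-1$, then

$$\sigma_k=X_{k+1}\big(1+\varepsilon^k\xi_kz_{k-1}+O(\varepsilon^{k+1})\big),\qquad u_k=\sigma_k\big(5^{k-1}\eta_k+\xi_kz_{k-1}+O(\varepsilon)\big),$$

which proves it for $k$. With $\pi_k=\xi_{k+1}\cdots\xi_m$, it follows that

$$\sigma_k=\pi_k\big(1+\varepsilon^k\xi_kz_{k-1}+O(\varepsilon^{k+1})\big).$$

For small $\varepsilon$, comparison with the tolerances gives four facts about the variables of level $k$.

(a) If $\pi_k=1$ and the state is 01, only $x_{k2}$ can be eligible. It is eligible exactly when all lower levels are in state 23.

(b) If $\pi_k=1$ and the state is 12, only $x_{k3}$ can be eligible. It is eligible exactly when all lower levels are in state 01.

(c) If $\pi_k=1$ and the state is 23, none is eligible.

(d) If $\pi_k=-1$ and the state is not 01, then $x_{k0}$ or $x_{k1}$ is eligible.

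**Counting pivots.** Suppose that levels $1,\dots,k$ are in state 01 and that each higher level is in state 01 or 23. We prove by induction on $k$ that every run brings levels $1,\dots,k$ to state 23 before changing a higher level, and needs at least $2^{k+1}-2$ pivots to do so. The case $k=0$ is trivial.

By (a) and (c), no higher level can change until level $k$ is in state 23. By induction, the levels below $k$ first reach state 23. Then $x_{k2}$ is the only eligible variable, and level $k$ passes to state 12.

The run cannot stop while level $k$ is in state 12. Either all lower levels are in state 01 and (b) applies, or (d) applies to the highest lower level that is not. As no basis repeats, level $k$ eventually changes. By (b), it passes to state 23 at a moment when all lower levels are in state 01. The induction hypothesis now applies a second time, giving at least $2(2^k-2)+2$ pivots in all. The case $k=m$ is the stated bound.

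Finally, feasibility and eligibility at all bases are decided by the signs of polynomials in $\varepsilon$, formed from minors of the data and the tolerances. After doubling, their coefficients are integers of absolute value at most $2^{\mathrm{poly}(m)}$. By Cauchy's root bound, these signs are constant for $0<\varepsilon\le2^{-\mathrm{poly}(m)}$. This gives the bound on the encoding length. ∎

### 4.2. BACK TO CONES

**THEOREM 3.** *For every $m\ge1$ there is an instance with $n=4m+7$ and $N=2n-4$ on which every run that uses Tuy's test and arbitrary admissible subdivision points has depth at least $2^{m+1}$.*

*Proof.* Take the program above, with its individual tolerances, in tableau form at the starting basis. It has $2m$ unit columns, $2m$ other columns $a$ with reduced profits $\bar c_a$, and a right-hand side $b>0$.

Add two coordinates to form a *block*. Let $u$ be the vector of ones of the block, and let $e$ be one of the two new unit vectors. Take a second copy of the block, marked by bars. Besides the unit vectors, we use the columns

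$$g=2u+e+\bar u,\qquad \bar g=u+2\bar u+\bar e$$

with profit 1 and tolerance 0, the columns

$$\tilde a=a+Mu+(M+\bar c_a-\delta_a/2)\,e$$

with profit $\delta_a/2$ and tolerance $\delta_a$, and the copies of the $\tilde a$ in the second block. Here $M$ is so large that $\tilde a\ge0$. For a unit column of the tableau, put $\tilde a=a$.

Add three last coordinates, in which a non-unit column of profit $p$ receives the entries $p\,(\tau,1/\tau,1)$, with a different $\tau>0$ for each column. The unit columns of the two tableaux keep their tolerances. The other seven unit vectors get a tolerance $\Omega$ so large that (3) never holds for them.

Consider a non-unit column with data $p,\delta,\tau$. The vectors supported on the last three coordinates with entries

$$\Big(\frac1{2\tau},\ \frac\tau2,\ 0\Big)\qquad\text{and}\qquad\Big(\frac C\tau,\ C\tau,\ 1-\frac\delta p-2C\Big)$$

expose it for the profits and for the profits minus the tolerances, respectively, provided that $C$ and then $\Omega$ are large. So Proposition 1 applies.

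At $K^0$ only $g$ and $\bar g$ are admissible. By symmetry we may assume that the run chooses $g$. Let $d$ be the sum of the unit vectors outside the first block, and put

$$\tilde x=b+\Gamma(g+\bar g)+\Gamma^2d$$

with $\Gamma$ large. The vector $\tilde x-\frac43\Gamma g$ is zero in the coordinate of $e$ and positive elsewhere. Thus $\tilde x$ is interior to the son $K'$ in which $g$ replaces $e$. Since $y_{K'}=e/3\ge0$, the only admissible point for $K'$ is $\bar g$.

For a feasible basis $B$ of the program, let $K(B)$ be generated by $g$, $\bar g$, the unit vectors outside the first block, and the $\tilde a$ with $a\in B$. Each $\tilde a-a$ lies in the span of the generators of the first three kinds. Hence $\tilde x$ is interior to every $K(B)$ for large $\Gamma$. In particular, the cone of the starting basis is a son of $K'$.

The vector $y=y_{K(B)}$ vanishes outside the first block and satisfies $y\cdot u=1$ and $y\cdot e=-1$. So no column of the second block is admissible. If $z$ denotes the part of $y$ in the rows of the first tableau, then

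$$p_{\tilde a}-y\cdot\tilde a=\bar c_a-z\cdot a.$$

This also holds for the unit columns of the tableau, with $\bar c_a=0$. The right-hand side vanishes on $B$, so it is the reduced profit of $a$ at $B$.

The admissible points for $K(B)$ are therefore exactly the eligible columns at $B$. The branch through $\tilde x$ follows a run of the simplex method with tolerances, and by the proof of Theorem 2 its length is at least $2+(2^{m+1}-2)$. ∎

## 5. Algorithm

### 5.1. SUBDIVISION GUIDED BY A POINT

Fix a point $x\in P$, the *guide*. We give a rule that quickly reaches $h_K(x)\le1$ in every branch. It ignores some constraints until one of them is met, as in the diameter bounds of Kalai [9] and Kalai and Kleitman [10]. Pivots guided by a known direction appear in Kukharenko and Sanità [11], and finite entering rules that leave ties for the leaving variable free appear in Magnanti and Orlin [14]. Here all sons must be controlled, and only admissible points may enter.

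Let $Z$ be a subset of the generators of a cone. A set $T$ of extreme points is a *$Z$-witness* if no linear function $h$ satisfies

$$h(v)=1/\theta_v\ \ (v\in Z),\qquad h(v)\le1\ \ (v\in T),\qquad h(x)>1. \tag{7}$$

A witness remains one when $Z$ grows. Given a $Z$-witness $T$, scan it in lexicographic order and delete each element whose deletion leaves a $Z$-witness. The result, denoted $\mathrm{red}(T,Z)$, is a minimal $Z$-witness. In particular it is disjoint from $Z$.

Fix a set $T_{-1}$ of at most $n+1$ extreme points whose convex hull contains $x$. It is an $\emptyset$-witness. For a cone $K$ with generator set $B$ and $h_K(x)>1$, put $Z_0=\emptyset$ and

$$T_k=\mathrm{red}(T_{k-1},Z_k),\qquad Z_{k+1}=B\setminus T_k\qquad(k=0,1,\dots).$$

The sets $Z_k$ increase. Stop at the first index $l$ with $Z_{l+1}=Z_l$.

**PROPOSITION 2.** *The set $T_l\setminus B$ consists of a single point $w(K,x)$, which is admissible for $K$. Consider a sequence of cones that all satisfy $h_K(x)>1$, each being a son of its predecessor $K$ with respect to $w(K,x)$. It has at most $E_n=\exp\big(\pi\sqrt{2n/3}\big)$ terms.*

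*Proof.* Put $m_k=|T_k\setminus B|$. Since $h_K$ does not satisfy (7) for $Z_k$ and $T_k$, the set $T_k$ contains an admissible point. Hence $m_0\ge m_1\ge\dots\ge m_l\ge1$.

The equations in (7) define an affine space of dimension $n-|Z_k|$. By Helly's theorem and minimality, $|T_k|\le n-|Z_k|+1$. In case of equality, (7) is infeasible even without its last inequality. It follows that

$$|Z_{k+1}|-|Z_k|=n-|T_k|+m_k-|Z_k|\ge m_k-1. \tag{8}$$

For $k=l$ this forces $m_l=1$, which is the first assertion. It also forces equality in Helly's bound.

Let $K'$ be a son with $h_{K'}(x)>1$, in which $w=w(K,x)$ replaces the generator $v$. We claim that $v\in Z_l$. Otherwise, let $h$ agree with $h_K$ on $B\setminus\{v\}$ and be very negative at $v$. As $v$ has a positive coefficient in $w$, we get $h(w)\le1$. Then $h$ satisfies (7) for $Z_l$ and $T_l$, except possibly its last inequality, which is a contradiction.

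So $v\in Z_{k+1}\setminus Z_k$ for some $k<l$. For $0\le i<k$, both $v$ and $w$ belong to $T_i$. The construction for $K'$ therefore yields the same sets $Z_0,T_0,\dots,Z_k,T_k$ and the same numbers $m_0,\dots,m_{k-1}$. Since $w\in T_k$ and $v\notin T_k$, the number $m_k$ drops by one.

The sequence $(m_0-1,\dots,m_l-1,0,0,\dots)$ thus decreases lexicographically from father to son. By (8), it is a partition of an integer between 0 and $n$. For every $t>0$, the number of such partitions is at most

$$e^{nt}\prod_{j\ge1}(1-e^{-jt})^{-1}\le\exp\Big(nt+\frac{\pi^2}{6t}\Big).$$

Taking $t=\pi/\sqrt{6n}$ gives $E_n$. ∎

### 5.2. STATEMENT

Each generated cone $K$ carries an open polyhedron $U$, the part of $P$ for which it is still needed. Cones generated in different branches are treated separately, even if they coincide.

**Step 1** (initialization): if a neighbor of $O$ has value less than $\gamma$, return it. Otherwise start a list with $K^0$, the set $U=\operatorname{int}P\cap\{h_{K^0}>1\}$, and no guide.

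**Step 2** (selection): if the list is empty, stop: $f\ge\gamma$ on $P$. Otherwise remove any cone $K$ from it.

**Step 3** (elimination and guide): if $U=\emptyset$, go to Step 2. If $K$ has inherited a guide $x\in U$, keep it. Otherwise choose a new guide $x\in U$ as specified in Section 6.

**Step 4** (subdivision): compute $w=w(K,x)$. If $f(w)<\gamma$, return $w$. Otherwise add each son $K'$ to the list, with the guide $x$ and the set

$$U'=U\cap\operatorname{int}K'\cap\{h_{K'}>1\}.$$

Go to Step 2.

## 6. Convergence proof

**THEOREM 4.** *(i) With a suitable choice of guides, the algorithm solves the core problem, and every branch has length at most*

$$\big(1+n^2(n+1)\ln N\big)\,E_n .$$

*(ii) Suppose that each inequality defining $P$ and each $\theta_v$ is rational, of encoding length at most $\ell$. Then Step 3 can be replaced by steps of the ellipsoid method so that the core problem is still solved and every branch has length at most $\mathrm{poly}(n,\ell)\,E_n$. Apart from evaluating $f$ and the $\gamma$-extensions, each cone then takes time polynomial in $\ell$ and the size of the description of $P$.*

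The proof uses only $\theta_v\ge1$ and $f(\theta_vv)\ge\gamma$, so the $\theta_v$ may be rounded down to meet the assumption in (ii).

*Proof.* (i) We use centerpoints, as is customary in the on-line learning of halfspaces (see Maass and Turán [13]). Let $\mathcal H$ consist of the hyperplanes spanned by extreme points of $P$ and the hyperplanes $\{h_K=1\}$ of all cones. Then $|\mathcal H|<2\binom Nn\le N^n$, so the complement of their union has at most $(|\mathcal H|+1)^n\le N^{n^2}$ cells. Let $S$ contain one point of each cell. Every nonempty $U$ contains a cell, and hence meets $S$.

As a new guide, take a centerpoint $x$ of $S\cap U$: every closed halfspace containing $x$ contains at least $|S\cap U|/(n+1)$ points of this set. Such a point exists (see [6]). It lies in the convex hull of $S\cap U$, hence in $U$.

When a descendant abandons $x$, its set $U'$ is open, convex and does not contain $x$. Therefore

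$$|S\cap U'|\le\frac n{n+1}\,|S\cap U|.$$

A branch thus uses at most $1+n^2(n+1)\ln N$ guides. Every cone subdivided with the guide $x$ satisfies $h_K(x)>1$. By Proposition 2, each guide serves for at most $E_n$ subdivisions in the branch. This proves the bound, and the algorithm is finite.

For correctness we follow a generic point, as in [16]. Suppose that $f<\gamma$ somewhere on $P$ but no point is returned. By continuity there is $\tilde x\in\operatorname{int}P$, on no hyperplane of $\mathcal H$, with $f(\tilde x)<\gamma$. By (1), $\tilde x$ lies in the initial set $U$. A cone whose set $U$ contains $\tilde x$ is not eliminated. One of its sons contains $\tilde x$, necessarily in its interior, and (1) gives $\tilde x\in U'$. This produces an infinite branch, a contradiction.

(ii) The generators are extreme points of $P$, so every hyperplane in $\mathcal H$ has encoding length $\mathrm{poly}(n,\ell)$. Hence a nonempty $U$ has volume at least $V=2^{-\mathrm{poly}(n,\ell)}$, while $P$ lies in a ball of radius $2^{\mathrm{poly}(n,\ell)}$ [7, Chapter 3].

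Instead of $U$, store an ellipsoid containing it. Start with this ball, and let each son inherit the ellipsoid of its father. In Step 3, as long as the center is not in $P\cap K\cap\{h_K>1\}$, make a step of the central-cut ellipsoid method [7] with a violated inequality. The new ellipsoid still contains $U$. If its volume falls below $V$, then $U=\emptyset$ and $K$ is eliminated. Otherwise the final center is the guide.

A branch makes $\mathrm{poly}(n,\ell)$ cuts in all, and its guide changes only after a cut. Proposition 2 gives the bound on its length, and correctness follows as in (i). The set $T_{-1}$ can be found in polynomial time [7, Chapter 6], and computing $w(K,x)$ takes $O(n^2)$ feasibility tests of the form (7). ∎

## 7. Discussions

The algorithm of Section 5 differs from the monotone algorithm in two respects: it tests only the needed part of a cone, and it may choose its subdivision point outside $F$. The first change alone does not suffice. By (6), the sets $U$ along the branch of Theorem 1 are nonempty up to its last subdivision. That theorem thus remains true with the tighter test, as long as $F$ is computed from the whole cone. Free choice alone does not suffice under Tuy's test, by Theorem 3. We have not settled the remaining combination, in which the test is $\rho(K)\le1$ and any admissible point may be chosen.

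Theorems 3 and 4 are compatible because Tuy's test keeps subdividing a cone on account of admissible points that may lie outside it. Proposition 2 only has to bring the cut past one given point of $P$.

Some dependence on $N$ is unavoidable in Theorem 4. If all $\theta_v$ equal 1, the simplices $K\cap\{h_K\le1\}$ of the generated cones lie in $P$ and cover it. Every extreme point other than $O$ must then become a generator, so some branch has length at least $\log_n(N-n)$. In fixed dimension the order $\log N$ is therefore optimal. We do not know whether the factor $e^{O(\sqrt n)}$ can be reduced.

Theorem 4 bounds the depth only, and we claim no improvement in the total number of cones. The lower bounds are stated in terms of $n$ and $N$, and their polytopes may have many facets.

Finally, Theorem 2 concerns the primal simplex method on fixed data, in exact arithmetic, and its instances are finely tuned to the tolerance. It does not conflict with the polynomial bound of Bach et al. [2], which combines tolerances with random perturbations and scaling assumptions. It shows that an optimality tolerance by itself can remove every short pivot sequence.
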